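# A least-squares proof of the quadratic approximation of symmetric submodular functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcan, Harvey and Iwata showed that every symmetric submodular function on $n$ elements lies within a factor $\sqrt n$ of the square root of a quadratic form. Their proof rests on John's ellipsoid theorem. We give a short, self-contained proof, with factor $\sqrt{n-1}$, from one least-squares fit and the fact that the trace of a projection is its rank. The same fact gives a direct analysis of a learning algorithm for these functions.

## 1 Introduction

Symmetric submodular functions generalize the cut functions of undirected graphs. A cut function is a quadratic form in the characteristic vector of the cut, and the main structural theorem of Balcan, Harvey and Iwata [3, Theorem 2] gives an approximate analogue for the whole class: each such function $f$ admits a quadratic form $q$ with $q\le f^2\le nq$ on all sets. They deduce that the class is learnable from random examples with approximation factor $\sqrt{n+1}$ [3, Theorem 3].

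Their proof recovers $f$ from its base polytope by the greedy theorem, replaces the polytope by its John ellipsoid, and computes the support function of that ellipsoid. The factor $\sqrt n$ comes entirely from John's theorem, which is cited.

In this paper we prove the structural theorem without convex geometry. We take $q$ to be the average of squared greedy functions that falls least short of $f^2/(n-1)$, in the least-squares sense. A three-line inequality about low-rank matrices then shows that the shortfall is zero. The argument cites no result and uses no volumes, determinants, matrix inverses or separation theorems. Degenerate functions need no separate treatment. The same inequality proves learnability directly, without the quadratic approximation, the reduction to linear separators, or VC theory.

Two statements in [3] need care. The matrix of $q$ is called positive definite there, but it is necessarily singular; Section 3 shows that we obtain as much definiteness as is possible. Also, the sample size printed in the learning theorem is nearly linear in $n$, whereas its proof gives a quadratic bound. We recover the quadratic bound, and we reach the printed one only with factor $\sqrt{(1+\gamma)n}$ for a fixed $\gamma>0$; see Section 4.

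**Related Work** The ellipsoid approach is due to Goemans et al. [9], who treated monotone functions. Recent work still describes it as the basis of the symmetric result [5]. Grundbacher and Kobos [10] prove John's $\sqrt n$ bound without volumes, through Ader's contact-point characterization of optimal ellipsoids.

The closest antecedent of our argument is a classical route to John's bound in Banach space theory. It combines the Garling–Gordon theorem [8], that the identity of a $d$-dimensional normed space has 2-summing norm $\sqrt d$, with Pietsch's domination theorem (see [6]). Our Lemma 2 is a matrix form of the Garling–Gordon upper bound, and the idea of proving it by a projection is usually credited to Kwapień. The least-squares step replaces Pietsch's theorem, using a potential of the kind that Brown and von Neumann [4] applied to matrix games. Lemma 1 is Edmonds's greedy construction [7] together with the symmetry observation of [3]. Section 4 uses a standard rank bound for near-identity matrices (see [1]) and the leave-one-out method (see [11]). Our contribution is to reduce and combine these ideas into short proofs, all given in full below.

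## 2 Preliminaries

Write $[i]=\{1,\dots,i\}$, with $[0]=\emptyset$. As in [3], every set function $f:2^{[n]}\to\mathbb R$ satisfies $f(\emptyset)=0$. We call $f$

- *symmetric* if it takes the same value on each set and on its complement;
- *submodular* if $f(B\cup\{i\})-f(B)\le f(A\cup\{i\})-f(A)$ whenever $A\subseteq B$ and $i\notin B$.

For $n=1$ a symmetric function is zero, so we assume $n\ge2$ and put $d=n-1$.

The characteristic vector of $S$ is $\chi(S)$, and $x(S)$ stands for $\sum_{i\in S}x_i$. Let
$$H=\{\,x\in\mathbb R^n : x([n])=0\,\}.$$
Since $\dim H=d$, any matrix whose rows are images of vectors in $H$ under one linear map has rank at most $d$. Finally, $t_+=\max\{t,0\}$. The function $t\mapsto (t_+)^2$ is differentiable, with derivative $2t_+$.

## 3 Structural results

For each set $S$, the greedy construction gives a linear function whose square is at most $f^2$ everywhere and equals $f^2$ at $S$. Every average of these squares is a quadratic lower bound on $f^2$, so the task is to find an average that is nowhere too small.

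**Lemma 1.** Let $f$ be symmetric and submodular. For each $S\subseteq[n]$ there is a vector $v_S\in H$ with $v_S(S)=f(S)$ and $|v_S(T)|\le f(T)$ for all $T\subseteq[n]$.

**Proof.** Relabel the elements so that those of $S$ come first, and set $v_i=f([i])-f([i-1])$. Telescoping gives $v(S)=f(S)$ and $v([n])=f([n])=0$. By submodularity,
$$v(T)\le\sum_{i\in T}\big(f(T\cap[i])-f(T\cap[i-1])\big)=f(T).$$
Applied to the complement of $T$, this gives $-v(T)\le f(T)$. Take $v_S=v$. ■

**Lemma 2.** Let $X$ be a real square matrix of rank at most $d$ in which every row has squared length at most $c$. Then $\sum_i X_{ii}^2\le dc$.

**Proof.** Let $P$ be the orthogonal projection onto the row space, let $r_i$ be the $i$th row, and let $e_i$ be the $i$th unit vector. Then $X_{ii}=\langle r_i,e_i\rangle=\langle r_i,Pe_i\rangle$, so Cauchy–Schwarz gives $X_{ii}^2\le c\|Pe_i\|^2=cP_{ii}$. Sum over $i$ and use $\operatorname{tr}P=\operatorname{rank}X\le d$. ■

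**Theorem 3.** Let $f:2^{[n]}\to\mathbb R$ be symmetric and submodular. There is a symmetric positive semidefinite matrix $M$ such that $\hat f(T)=\sqrt{\chi(T)^{\mathsf T}M\chi(T)}$ satisfies
$$\hat f(T)\le f(T)\le\sqrt{n-1}\;\hat f(T)\qquad\forall\,T\subseteq[n].$$

**Proof.** For a probability vector $p$ indexed by the subsets of $[n]$, define
$$q(T)=\sum_S p_S\,v_S(T)^2,\qquad w_T=\big(f(T)^2-d\,q(T)\big)_+ .$$
Lemma 1 gives $q\le f^2$. Choose $p$ to minimize $\sum_T w_T^2$, a continuous function on a simplex. We show that the minimum is zero.

Fix $S$ and move $p$ along the segment towards the point mass at $S$. The initial derivative of the objective is $2d\sum_T w_T\big(q(T)-v_S(T)^2\big)$, and by minimality it is non-negative. Hence
$$\sum_T w_T\,v_S(T)^2\;\le\;c:=\sum_T w_T\,q(T)\qquad\forall\,S\subseteq[n].$$
Thus the matrix $X_{S,T}=\sqrt{w_T}\,v_S(T)$ has rows of squared length at most $c$. Its rank is at most $d$, because every $v_S$ lies in $H$, and its diagonal entries are $\sqrt{w_T}\,f(T)$. Lemma 2 gives $\sum_T w_Tf(T)^2\le dc$, and so
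$$\sum_T w_T^2=\sum_T w_T\big(f(T)^2-d\,q(T)\big)\le0 .$$
Therefore $f^2\le dq$ everywhere. The matrix $M=\sum_S p_S\,v_Sv_S^{\mathsf T}$ gives $\hat f^{\,2}=q$, which proves the theorem. ■

We comment on the words "positive definite" in [3]. Let $Z$ be the span of the vectors $\chi(T)$ with $f(T)=0$. Any positive semidefinite matrix with $\hat f\le f$ annihilates $Z$. Since $Z$ contains $\chi([n])$, no such matrix is definite on $\mathbb R^n$.

This is the only obstruction. Let $\Pi$ be the orthogonal projection onto $Z^\perp$, and choose $\eta>0$ with $\eta\le f(T)^2/n^2$ whenever $f(T)>0$. Then $M'=\frac{n-1}{n}M+\eta\Pi$ has kernel exactly $Z$, and
$$f(T)^2/n\le\chi(T)^{\mathsf T}M'\chi(T)\le f(T)^2\qquad\forall\,T\subseteq[n].$$
So the factor $\sqrt n$ is attained by a matrix that is positive definite on $Z^\perp$.

## 4 PMAC learning of symmetric submodular functions

In the PMAC model of Balcan and Harvey [2], the learner receives independent sets $S_1,\dots,S_m$ from an unknown distribution $D$, labeled by an unknown target $f^*$. It must output, in polynomial time, a hypothesis $g$ that can be evaluated in polynomial time. It achieves factor $\alpha$ if, with probability at least $1-\delta$ over the sample,
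$$\Pr_{T\sim D}\big[\,g(T)\le f^*(T)\le\alpha\,g(T)\,\big]\ge1-\epsilon .$$
For running times we take the labels to be rational and count their bit length in the input size.

**Theorem 4.** Let $\alpha>\sqrt d$ and $K=d(\alpha^2-1)/(\alpha^2-d)$. For all $\epsilon,\delta\in(0,1)$, Algorithm 1 PMAC-learns symmetric submodular functions with factor $\alpha$ from
$$m=\lceil 2K/\epsilon\rceil\,\lceil\log_2(1/\delta)\rceil$$
examples. In particular, $K=\binom n2$ for $\alpha=\sqrt{n+1}$, and $K\le(1+1/\gamma)n$ for $\alpha=\sqrt{(1+\gamma)n}$ with $\gamma>0$.

> **ALGORITHM 1:** Learning by linear programming.
>
> **Input:** A list $\mathcal S$ of sets, with their values under $f^*$.
>
> - Define $h_{\mathcal S}(T)=\sup\{\,x(T): x\in H,\ |x(S)|\le f^*(S)\ \ \forall S\in\mathcal S\,\}$.
>
> **Output:** The function $g$ with $g(T)=h_{\mathcal S}(T)/\alpha$ when this is finite, and $g(T)=0$ otherwise.

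**Proof.** Evaluating $g$ takes one linear program with $n$ variables and $2m+1$ constraints. The vector $v_T$ of Lemma 1 is feasible, so $h_{\mathcal S}(T)\ge f^*(T)$. Say that $\mathcal S$ *misses* $T$ if $h_{\mathcal S}(T)>\alpha f^*(T)$. On every set that is not missed we have $g\le f^*\le\alpha g$.

We claim that in any list, at most $K$ terms are missed by the list of all the other terms. Suppose that $S_1,\dots,S_k$ are such terms, with $k\ge1$. For each $i\le k$ there is $x^i\in H$ with
$$x^i(S_i)>\alpha f^*(S_i)\ge0,\qquad |x^i(S_j)|\le f^*(S_j)\quad(j\ne i).$$
The $k\times k$ matrix $X_{ij}=x^i(S_j)/x^j(S_j)$ has rank at most $d$ and unit diagonal. Its other entries are at most $1/\alpha$ in absolute value. Lemma 2 gives $k\le d\big(1+(k-1)/\alpha^2\big)$, which rearranges to $k\le K$.

Let $b=\lceil2K/\epsilon\rceil$. Among $b+1$ independent samples, each is equally likely to be missed by the others. By the claim, the expected $D$-measure of the sets missed by $b$ samples is at most $K/(b+1)\le\epsilon/2$. By Markov's inequality, this measure exceeds $\epsilon$ with probability at most $1/2$.

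Now split the sample into $\lceil\log_2(1/\delta)\rceil$ independent blocks of size $b$. With probability at least $1-\delta$, some block misses measure at most $\epsilon$. Adding constraints cannot increase $h_{\mathcal S}$, so the whole sample then misses measure at most $\epsilon$ as well. ■

Unlike [3, Theorem 3], this theorem allows the target to vanish on sets other than $\emptyset$ and $[n]$.

The sample size printed in [3] for factor $\sqrt{n+1}$ is $O(\frac n\epsilon\log\frac n{\delta\epsilon})$. The proof there, however, learns a linear separator over $N=\binom n2+n$ features, and supports this formula with $N$ in place of $n$. That algorithm, as specified, does need quadratically many examples. To see this, let $f^*=1$ on all non-empty proper subsets and let $D$ be uniform on pairs. The weight of an unseen pair is unconstrained by the data, so a consistent separator may be wrong on every unseen pair.

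Theorem 4 meets the corrected sample bound with factor $\sqrt{n+1}$, and the printed bound with factor $\sqrt{(1+\gamma)n}$ for each fixed $\gamma>0$. We do not prove the printed bound with factor exactly $\sqrt{n+1}$.

## 5 Discussion and Open Problems

Submodularity enters only through Lemma 1. Theorems 3 and 4 therefore hold for every function $T\mapsto\max_i|x^i(T)|$ defined by finitely many vectors $x^i\in H$. These are the XOS connectivity functions of [5].

The minimization in Theorem 3 has $2^n$ variables. Like the proof in [3], it establishes existence and does not answer the question, raised there, of finding a comparable approximation with polynomially many value queries. It would also be interesting to know whether submodularity permits factor $\sqrt{n+1}$ with a nearly linear number of examples.

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.

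[2] M.-F. Balcan and N. J. A. Harvey. Learning submodular functions. In *STOC*, 2011.

[3] M.-F. Balcan, N. J. A. Harvey, and S. Iwata. Learning symmetric non-monotone submodular functions. In *Discrete Optimization in Machine Learning (DISCML)*, 2012.

[4] G. W. Brown and J. von Neumann. Solutions of games by differential equations. In *Contributions to the Theory of Games I*. Princeton University Press, 1950.

[5] C. Chekuri, R. Ueltzen, and J. Vondrák. Universal set families for maximization of nonnegative submodular and XOS functions. arXiv:2609.19528, 2026.

[6] J. Diestel, H. Jarchow, and A. Tonge. *Absolutely Summing Operators*. Cambridge University Press, 1995.

[7] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970.

[8] D. J. H. Garling and Y. Gordon. Relations between some constants associated with finite dimensional Banach spaces. *Israel Journal of Mathematics*, 9:346–361, 1971.

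[9] M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. In *SODA*, 2009.

[10] F. Grundbacher and T. Kobos. On certain extremal Banach–Mazur distances and Ader's characterization of distance ellipsoids. arXiv:2407.08829, 2024.

[11] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.
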